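# A Cube-Root Law for Decentralized Quadratic Optimization on Large Sparse Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes holds a quadratic function of $p$ variables with Hessian eigenvalues in $[1,\kappa]$. In each round it may send every neighbor one $p$-vector of polylogarithmic-length words. We study how many rounds are needed to minimize the sum to high accuracy. Suppose that $n\kappa\ge p^2$ and $n\ge C\log^2(2p)$. On every expander of polylogarithmic degree, we show that the answer is $1+\min\{p,(p\kappa/n)^{1/3}\}$, up to polylogarithmic factors. On large networks, local Hessians therefore beat the $\sqrt\kappa$ rate without any similarity between the local functions. Under the same conditions we determine the complexity of every vertex-transitive graph of polylogarithmic degree. The algorithm uses a known topology and shared randomness to sketch and invert the Hessian across the network. The lower bound holds for all randomized algorithms with unlimited local computation. The upper bound extends to functions with Lipschitz Hessians, with an extra factor that depends on the Lipschitz constant and the initial distance.

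## I. Introduction

In decentralized optimization, $n$ agents at the nodes of a connected graph each hold a strongly convex cost $f_i:\mathbb R^p\to\mathbb R$. By passing messages along the edges, they must find
$$x^*=\operatorname*{argmin}_x\ \sum_{i=1}^n f_i(x).\tag{1}$$
The formulation is common in sensor networks, control and machine learning, where sending a vector is usually affordable and sending a matrix is not.

Decentralized ADMM [2] and its linearized version [3] respect this budget. So does the DQM method of Mokhtari, Shi, Ling and Ribeiro [1], in which a node solves a linear system involving its Hessian and transmits one vector. Part of the aim of DQM is to use curvature against ill-conditioning, and [1] shows that its rate bound tends to that of ADMM. This leaves a basic question: how many rounds can local Hessians save when only vectors are exchanged?

The known evidence suggests that they save none. Accelerated methods take a number of rounds proportional to $\sqrt\kappa$, where $\kappa$ is the condition number [4]. Arjevani and Shamir [5] prove a matching lower bound, for any even number of machines, under a span assumption that permits local Newton steps and exact local minimization. They ask for multi-round lower bounds without that assumption. Faster methods use statistical similarity or a representative data sample [6], [7], or they transmit Hessians, possibly in compressed increments [8]. Sending a whole Hessian takes $p$ rounds. The unrestricted lower bounds of [9], [10] concern total bits, and the bandwidth bounds of [11] concern zero-respecting stochastic gradient methods.

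This paper shows that the answer depends on the size of the network. For quadratic costs on a sparse expander with $n\kappa\ge p^2$, we give a method that takes $\tilde O(1+(p\kappa/n)^{1/3})$ rounds. To our knowledge, it is the first to improve on both $\sqrt\kappa$ and $p$ for arbitrary local Hessians. If also $n\ge C\log^2(2p)$, we prove that at high accuracy no algorithm beats the smaller of this count and $p$ by more than a polylogarithmic factor. A corresponding formula holds on every sparse vertex-transitive graph.

The method combines Hessian sketching [12], preconditioning with a regularized pooled sample [7], parallel matrix multiplication [13] and random-delay routing [14]. In [7] and [10] the sample is gathered at a server. Here the preconditioner stays spread over the nodes, so that the bandwidth of the whole network is used.

The lower bound is the harder part. It is a continuous relative of pointer chasing [15]. Revealing the parts of an input about which too much is known is an idea of [16], applied to rounds in [17]. Mixing of group products was used for communication bounds in [18], and conditioned Haar matrices were used for query bounds in [19]. We add a mixing lemma for unitary matrices under entropy constraints, and a resolvent potential that grows by only a constant per exchange.

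We first fix the communication model (Section II) and describe the method (Section III). We then state the upper and lower bounds (Section IV) and evaluate them on standard networks (Section V). All proofs are in the appendices.

## II. Decentralized Optimization with Vector Messages

Let $G$ be a connected graph with $n\ge2$ nodes, diameter $D$ and maximum degree $\Delta$. The nodes know $G$ and share random bits. In each synchronous round, a node sends each neighbor a message of $pw$ bits, where $w\ge1$ is the word length. Local computation is unrestricted. After rescaling the costs and the variable, the usual curvature bounds take the following form.

**Assumption 1.** For some $\kappa\ge2$, each $f_i$ satisfies $I\preceq\nabla^2f_i\preceq\kappa I$ and $\|\nabla f_i(0)\|\le1$.

Except in Corollary 2, the costs are quadratic:
$$f_i(x)=\tfrac12x^TH_ix-b_i^Tx,\qquad H=\tfrac1n\textstyle\sum_iH_i,\qquad b=\tfrac1n\sum_ib_i .$$
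This is also the problem of computing a Newton step for (1).

Fix $0<\varepsilon\le(n\kappa)^{-2}$. Let $T^*$ be the least number of rounds in which some algorithm, on every quadratic instance satisfying Assumption 1, makes all nodes output a point within $\varepsilon$ of $x^*$ with probability at least $2/3$.

Put $\Lambda=\log(np\kappa/\varepsilon)$. We fix a constant $C_0$ and assume $w\le\Lambda^{C_0}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\Lambda$ that depend only on $C_0$. "With high probability" means with failure probability at most $e^{-C\Lambda}$, for any prescribed constant $C$.

Two upper bounds are immediate. Accelerated gradient descent, with gradients summed on a breadth-first tree, takes $\tilde O(D\sqrt\kappa)$ rounds. Pipelining the sums of the $H_i$ and $b_i$ on that tree takes $\tilde O(D+p)$ rounds. Hence
$$T^*=\tilde O\big(D+\min\{D\sqrt\kappa,\ p\}\big).\tag{2}$$
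We improve (2) on the following networks.

**Assumption 2.** We have $\Delta\le\Lambda^{C_0}$, and either $G$ is vertex-transitive or the second smallest eigenvalue of its Laplacian is at least $\Lambda^{-C_0}$. In the second case we call $G$ an expander.

For $s>0$, let $r(s)$ be the least integer $r\ge1$ such that every ball of radius $r$ has at least $\min\{s,n\}$ nodes.

## III. PHS: Pooled Hessian Sketching

The method has an integer parameter $1\le s\le n^{2/3}$. Set $g=\lceil n/s\rceil$ and $\lambda=\kappa/g$. Node $i$ computes a factorization $H_i=C_iC_i^T$, at the cost of one DQM iteration. A *pooled sample* is the vector
$$y=g^{-1/2}\sum_{j=1}^gC_{i_j}\xi_j,\tag{3}$$
where the $i_j$ are uniform nodes, the $\xi_j$ are uniform in $\{\pm1\}^p$, and all choices are independent. Note that $\mathbb E\,yy^T=H$. From $N=p\lceil C\Lambda^3\rceil$ independent samples, define
$$P=\lambda I+\frac1N\sum_{t=1}^Ny_ty_t^T.\tag{4}$$

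**Proposition 1.** *Under Assumptions 1 and 2, with high probability*
$$\tfrac12(H+\lambda I)\preceq P\preceq\tfrac32(H+\lambda I),\tag{5}$$
*and in $\tilde O(D+p\,r(s)/s)$ rounds the network computes $P^{-1}$ to accuracy $e^{-C\Lambda}$, stored in blocks at different nodes. Applying the stored matrix to a vector takes $\tilde O(D)$ rounds.*

By (5), the eigenvalues of $P^{-1}H$ lie in $[\mu,2]$ with $\mu=2/(3+3\lambda)$. PHS runs the heavy-ball iteration [20] for this interval, from $x_0=x_{-1}=0$:
$$x_{t+1}=x_t-\frac{4P^{-1}(Hx_t-b)}{(\sqrt2+\sqrt\mu)^2}+\Big(\frac{\sqrt2-\sqrt\mu}{\sqrt2+\sqrt\mu}\Big)^2(x_t-x_{t-1}).\tag{6}$$

> **Algorithm 1 (PHS).**
> 1. Each node factors its Hessian.
> 2. The samples (3) are summed in parallel on random trees.
> 3. The network forms and inverts (4) by distributed matrix multiplication.
> 4. A root node runs (6), obtains each product by a broadcast and a sum, and broadcasts the result.

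A smaller $s$ pools more nodes in each sample. This makes Step 2 more expensive and Step 4 shorter.

## IV. Complexity Analysis

The two costs are
$$\Phi_1(s)=D\sqrt{\kappa s/n},\qquad \Phi_2(s)=p\,r(s)/s,\qquad \Phi=\Phi_1+\Phi_2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $1\le s\le n^{2/3}$, PHS solves a quadratic instance to accuracy $\varepsilon$ in $\tilde O(D+\Phi(s))$ rounds with high probability.*

The same two costs constrain every algorithm. The next result does not need Assumption 2. Set $\ell=\lceil C_1\log^2(2p)\rceil$ for a sufficiently large absolute constant $C_1$.

**Theorem 2.** *On every connected graph, $T^*\ge D$. Moreover, let $\mathcal S_1,\dots,\mathcal S_{2\ell}$ be disjoint sets of at least $s$ nodes each that do not cover the graph. Let $B$ be the sum over $j$ of the number of edges leaving $\mathcal S_j$. Let $h$ be the distance between the union of the first $\ell$ sets and the union of the others. Then*
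$$T^*=\tilde\Omega\big(\min\{h\sqrt{\kappa s/n},\ p/B\}\big).$$

Thus an algorithm must either make about $\sqrt{\kappa s/n}$ trips between the two families, or move about $p^2$ bits across the boundaries of the sets. Choosing the sets well gives the main result.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $n\ge80\ell$. Define*
$$\mathcal T=D+\min\Big\{D\sqrt\kappa,\ \ p,\ \ \min_{s\in\{1,\dots,n\}}\Phi(s)\Big\}.$$
*Then $T^*=\tilde\Omega(\mathcal T)$. If also $n\kappa\ge p^2$, then $T^*=\tilde\Theta(\mathcal T)$.*

The graph enters $\mathcal T$ only through the sizes of its balls. On expanders and hypercubes, $D$ and $r(s)$ are $\tilde O(1)$, and the best choice is $s\approx(p^2n/\kappa)^{1/3}$. On the square torus, $D\asymp\sqrt n$ and $r(s)\asymp\sqrt s$, and the best choice is $s\approx p/\sqrt\kappa$. If the choice falls below one, the term $p$ takes over. This gives the following.

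**Corollary 1.** *Under the assumptions of Theorem 3, including $n\kappa\ge p^2$,*
$$T^*=\tilde\Theta\big(1+\min\{p,(p\kappa/n)^{1/3}\}\big)\quad\text{on expanders and hypercubes,}$$
$$T^*=\tilde\Theta\big(\sqrt n+\min\{p,\sqrt p\,\kappa^{1/4}\}\big)\quad\text{on the }\sqrt n\times\sqrt n\text{ torus.}$$

The upper bound carries over to the function class of [1].

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $n\kappa\ge p^2$, the local Hessians are $L$-Lipschitz, and $\|x^*\|\le R\le1$, with $L$ and $R$ known. Then (1) can be solved to accuracy $\varepsilon$ in $\tilde O((1+LR)\mathcal T)$ rounds with high probability. Here $\log(2+L)$ is added to $\Lambda$.*

Assumption 1 always allows $R=1$, and this class contains the quadratics. So for $L=\tilde O(1)$ and $n\ge80\ell$, its complexity is again $\tilde\Theta(\mathcal T)$. We do not claim that the factor $1+LR$ is optimal.

## V. Examples

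For expanders and hypercubes with $n\ge80\ell$, the results give the following round counts, up to polylogarithmic factors.

| Condition number | $T^*$ | Attained by |
|---|---|---|
| $\kappa\le p^2/n^2$ | $\sqrt\kappa$ | accelerated gradient descent |
| $p^2/n\le\kappa\le np^2$ | $1+(p\kappa/n)^{1/3}$ | PHS |
| $\kappa\ge np^2$ | $p$ | summing the Hessians |

For instance, when $n=p$ and $\kappa=p^2$, both methods in (2) take about $p$ rounds, while the optimum is $p^{2/3}$.

One range remains open. For $p^2/n^2<\kappa<p^2/n$, our lower bound is $1+(p\kappa/n)^{1/3}$ and our upper bound is $1+\min\{\sqrt\kappa,p/n^{2/3}\}$. The gap comes from the matrix multiplications in Step 3. The results are asymptotic, and we make no claim about practical running times.

## Appendix A. Geometry of the Network

**Lemma 1.** *Suppose Assumption 2 holds and $s\in\{1,\dots,n\}$.*

*(a) If $s'\ge s$, then $r(s')/s'=\tilde O(r(s)/s)$.*

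*(b) There is a randomized rule that assigns to each tuple of at most $4n/s$ nodes a tree in $G$ of depth $\tilde O(D)$ containing them. If the entries are independent and uniform, each node lies in the tree with probability $\tilde O(r(s)/s)$.*

*(c) If $s\le n/(80\ell)$, there are sets as in Theorem 2 with $B=\tilde O(s/r(s))$ and $h=\tilde\Omega(D)$.*

*Proof for expanders.* Let $\mathcal L$ be the Laplacian. After $t=\tilde O(1)$ steps, the walk $I-\mathcal L/(2\Delta)$ has all transition probabilities at least $1/(2n)$. So $1\le r(s)\le D=\tilde O(1)$. This gives (a), and it gives (c) with arbitrary disjoint sets of size $s$.

For (b), join entry $j\ge2$ to entry $\lfloor j/2\rfloor$ by a $t$-step walk conditioned on these endpoints. Its law is at most twice that of the stationary walk, so it visits a given node with probability at most $2(t+1)/n$. Take a breadth-first tree of the union of the walks.

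*Proof for vertex-transitive graphs.* For all $\sigma>0$ and integers $t\ge1$,
$$r(t\sigma)\le3t\,r(\sigma).\tag{7}$$
This is trivial if $3t\,r(\sigma)\ge D$. Otherwise, place $t$ disjoint balls of radius $r(\sigma)$ along a geodesic, with centers $2r(\sigma)+1$ apart. Part (a) follows from (7).

For (b), join each entry with index in $(2^j,2^{j+1}]$ to the nearest of the first $2^j$ entries. Choose uniformly among ties and among shortest paths. By (7), this path is longer than $3t\,r(n/2^j)$ with probability at most $e^{-t}$. Level $j$ therefore has expected total length $O(2^jr(n/2^j))=O(n\,r(s)/s)$. The union of all levels has radius $O(D\log n)$, and its law is invariant under automorphisms. So it covers each node with probability $O(r(s)\log n/s)$. Take a breadth-first tree of it.

For (c) we use ball growing [21]. Let $V(\rho)$ be the size of a ball of radius $\rho$. Averaging over centers gives the following fact.

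$(\ast)$ If $|Z|\le|Y|/2$, then some ball of radius $\rho$ centered in $Y$ has at least half of its nodes outside $Z$.

Put $\delta=\lfloor D/(100\log_2n)\rfloor$. We first find sets $Y_1,Y_2$ of size at least $n/10$ at distance greater than $\delta$. If $\delta=0$, split the nodes in half. Otherwise, some multiple $\rho\le D/100$ of $\delta$ satisfies $V(\rho+\delta)\le2V(\rho)$. Also $V(\rho)\le n/10$, because ten such balls fit disjointly along a diameter.

Using $(\ast)$, add balls of radius $\rho$, each at least half new, until their union $Y_1$ has size between $n/10$ and $n/5$. Its $\delta$-neighborhood has at most $4|Y_1|\le4n/5$ nodes. Let $Y_2$ be the complement of that neighborhood.

Now put $\rho_0=\min\{r(s)-1,\lfloor\delta/4\rfloor\}$, so that $\rho_0+1=\tilde\Omega(r(s))$. Some $\rho\le\rho_0$ has $V(\rho+1)\le n^{1/(\rho_0+1)}V(\rho)$. A ball of this radius has at most $s$ nodes, and the number of edges leaving it is at most
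$$\Delta\min\{V(\rho),\,V(\rho+1)-V(\rho)\}=\tilde O(V(\rho)/r(s)).$$

Build the sets $\mathcal S_j$ in order, adding the unused nodes of such balls until $|\mathcal S_j|\ge s$. Take centers in $Y_1$ for $j\le\ell$ and in $Y_2$ for $j>\ell$. At most $4\ell s\le n/20$ nodes are ever used, so by $(\ast)$ each ball can be chosen at least half new. Hence at most $8\ell s/V(\rho)$ balls are used. Every edge leaving some $\mathcal S_j$ is a boundary edge of one of these balls, which gives the bound on $B$. Finally, $h\ge\delta+1-2\rho\ge(\delta+1)/2$. ∎

## Appendix B. Proofs of the Upper Bounds

### Proof of Proposition 1

*Spectral bound.* Let $P_0=H+\lambda I$ and $v=P_0^{-1/2}y$. The numbers $\tau_i=\operatorname{tr}(P_0^{-1}H_i)$ lie in $[0,pg]$ and have average at most $p$. By the Chernoff bound, $g^{-1}\sum_j\tau_{i_j}=O(p\Lambda)$ with high probability. Given the indices, $v$ is a linear image of a sign vector, under a matrix whose squared Frobenius norm is this average. Hoeffding's inequality for each coordinate then gives $\|v\|^2\le K=O(p\Lambda^2)$ with high probability.

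Replace $v$ by zero when this bound fails. Since always $\|v\|^2\le g\kappa p$, this changes $\mathbb Evv^T\preceq I$ by less than $1/4$ in norm. With high probability it changes none of the $N$ samples.

The matrix Bernstein inequality [22, Thm. 1.4] states that independent centered symmetric $p\times p$ matrices with $\|Z_t\|\le K$ and $\|\sum\mathbb EZ_t^2\|\le\sigma^2$ satisfy
$$\Pr\big(\|\textstyle\sum Z_t\|\ge x\big)\le2p\exp\big(-x^2/(2\sigma^2+2Kx/3)\big).$$
Apply it to the centered truncated matrices $v_tv_t^T$, with $\sigma^2=NK$ and $x=N/4$. This proves (5).

*Routing.* Let $a=\lfloor\min\{n^{1/3},p^{1/2}\}\rfloor$. By padding the problem with at most $p$ trivial coordinates, we may assume that $u=p/a^2$ is an integer. Since $s\le n^{2/3}$, we have $u=O(1+p/s)$.

A *sweep* is the following task. There are $u$ batches, each consisting of $a^2$ tuples of at most $4n/s$ nodes. Within a batch all entries are independent and uniform, but different batches may be dependent. Each entry holds a $p$-vector and must learn the sum over its tuple.

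Draw a tree for each tuple by Lemma 1(b). A Chernoff bound within each batch shows that, with high probability, each node lies in at most $\mathsf C=\tilde O(u+p\,r(s)/s)$ trees. Give each tree an independent delay, uniform in $\{1,\dots,\mathsf C\}$. After its delay, the tree sums toward its root and broadcasts back, one level per phase. A directed edge has expected load at most one in each phase, and so has load $O(\Lambda)$ in all phases with high probability. A sweep therefore takes $\tilde O(D+p\,r(s)/s)$ rounds.

*Matrix products.* Place virtual processors $(i,j,k)\in[a]^3$ at independent uniform nodes. Split each $p\times p$ matrix into $a^2$ square blocks, each holding $up$ numbers. A sum of blocks along all $a^2$ lines parallel to one axis is a sweep. The same operation copies a block from one processor to its whole line.

Say that $X$ is *stored* if the line $(i,j,\cdot)$ holds $X_{ij}$. The lines
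$$(j,k,\cdot),\quad(j,\cdot,k),\quad(\cdot,j,k),\quad(k,j,\cdot)$$
meet consecutively, so a block can be copied along this chain in either direction. This transposes a stored matrix in three sweeps. To multiply stored matrices $X$ and $Y$, copy $Y_{jk}$ to $(\cdot,j,k)$, sum the products $X_{ij}Y_{jk}$ along $(i,\cdot,k)$, and copy the result to $(i,k,\cdot)$. This takes four sweeps.

*Forming and inverting $P$.* Arrange the samples as the rows of $N/p$ square matrices $Y$. For each one, divide the $au$ rows of block row $i$ equally among the lines $(i,\cdot,k)$. Compute each row on the tuple formed by its $g$ contributors and its line. One row per line forms a batch, so this is a sweep. A sum along the lines $(i,j,\cdot)$ then stores $Y$. Adding the products $Y^TY$ stores $P$ after $\tilde O(1)$ sweeps.

By (5), the matrix $Z=I-P/(3\kappa)$ satisfies $0\preceq Z\preceq(1-1/(6\kappa))I$. Hence $O(\Lambda)$ factors of
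$$P^{-1}=(3\kappa)^{-1}\prod_{j\ge0}\big(I+Z^{2^j}\big)$$
give the required accuracy. To apply the result, broadcast the vector, let each processor $(i,j,1)$ apply its block, and sum on a breadth-first tree.

*Precision.* The computation has $O(\Lambda)$ successive layers of sums and products, with all exact values bounded by $e^{O(\Lambda)}$. Each layer multiplies absolute errors by at most $e^{O(\Lambda)}$. So $O(\Lambda^2)$ bits per number suffice, and each vector fits in $\tilde O(1)$ messages. ∎

### Proof of Theorem 1

Use an eigenbasis of $P^{-1}H$ that is orthonormal for the inner product defined by $P$. The error in (6) splits into scalar two-step recursions. All their characteristic roots have modulus $\varrho=(\sqrt2-\sqrt\mu)/(\sqrt2+\sqrt\mu)$. So the $t$-step error map has Euclidean norm $O(\sqrt\kappa\,(t+1)\varrho^t)$, and $O(\Lambda\sqrt{1+\lambda})$ iterations suffice.

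The same bound shows that errors from rounding and from the approximate inverse are amplified by at most $e^{O(\Lambda)}$. Each iteration takes $\tilde O(D)$ rounds, and $\lambda\le\kappa s/n$. Adding the cost in Proposition 1 proves the theorem. ∎

### Proof of Corollary 2

Assume $L,R>0$. Let $F_t=\frac tn\sum_if_i+\frac{1-t}2\|\cdot\|^2$, with minimizer $x(t)$. Comparing $F_t(x(t))$ with $F_t(x^*)$ gives $\|x(t)\|\le R$. Put $J=\lceil4LR\rceil$ and $t_j=j/J$.

For $j\ge2$, optimality of $x(t_{j-1})$ gives $\nabla F_{t_j}(x(t_{j-1}))=-x(t_{j-1})/(j-1)$. Strong convexity and $x(0)=0$ then give
$$\|x(t_j)-x(t_{j-1})\|\le2R/j\le1/(2t_jL)\qquad(1\le j\le J).$$
A Newton step for $F_{t_j}$ maps an error $d\le1/(t_jL)$ to at most $t_jLd^2/2\le d/2$.

Let $\varepsilon'=\min\{\varepsilon,1/(2L)\}$. Then $O(\Lambda)$ Newton steps, each computed to accuracy $\varepsilon'/4$, turn an $\varepsilon'$-approximation of $x(t_{j-1})$ into one of $x(t_j)$. The iterates have norm $O(1)$. So each Newton system satisfies Assumption 1 once its right-hand sides are divided by $O(\kappa)$. Each takes $\tilde O(\mathcal T)$ rounds with high probability, by the upper bound in Theorem 3, whose proof does not use $n\ge80\ell$. ∎

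## Appendix C. A Tradeoff Between Rounds and Bits

Notation in this appendix is local. There are $2\ell$ players, and player $j$ holds an independent Haar-distributed $q\times q$ unitary matrix $U_j$. The first $\ell$ players form team 1 and the others form team 2. Put
$$W_1=U_\ell\cdots U_1,\qquad W_2=U_{2\ell}\cdots U_{\ell+1},\qquad A=\begin{pmatrix}0&W_2\\W_1&0\end{pmatrix}.$$
With $z=1-1/k$ and $e=(e_1,0)\in\mathbb C^{2q}$, the goal is to approximate $x^\circ=(I-zA)^{-1}e$.

The players write bits on a common board in a fixed order. Each bit depends on the writer's matrix and on the board. The order is divided into *turns*, and in each turn only one team writes. The output $\hat x$ is a function of the board.

**Proposition 2.** *There are absolute constants $c,C_1>0$ with the following property. Let $1/c\le k\le cq$ and $\ell\ge C_1\log^2q$. If a deterministic protocol has at most $ck$ turns and at most $cq^2/\log^4q$ bits, then $\|\hat x-x^\circ\|\ge1/(12\sqrt k)$ with probability at least $1/2$.*

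Set $\delta=10^{-4}$, $m=\lceil20\log_2q\rceil$ and $\eta=c_1/\log^4q$, with $c_1$ small. We choose $c$ last. Since $q\ge c^{-2}$, we may assume that $q$ is large.

Haar measure on the $N\times N$ unitary group satisfies a logarithmic Sobolev inequality with constant $6/N$ in the Frobenius metric [23]. We use its two standard consequences for real Lipschitz functions:
$$\operatorname{Var}\phi\le\frac CN\,\mathbb E\|\nabla\phi\|^2,\qquad \mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{Ct^2\operatorname{Lip}(\phi)^2/N}.\tag{8}$$

### 1. Revealing subspaces

We follow an observer who sees the board and some further data, which the protocol does not use. For each team, with its matrices relabeled $U_1,\dots,U_\ell$, the observer knows subspaces $E_0,\dots,E_\ell$ with $U_jE_{j-1}=E_j$, and knows the restrictions $U_j|_{E_{j-1}}$. Initially all these subspaces are zero.

A *probe* at $(j,F)$, where $F\perp E_{j-1}$, first reveals $U_j|_F$. It then reveals $U_{j+1}$ on $U_jF$, and so on to the team's last player. It also reveals $U_{j-1}^{-1}$ on $F$, and so on back to the first player. Each subspace of that team grows in dimension by $\dim F$.

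Every observation is a function of one matrix and of earlier observations. So the matrices remain conditionally independent, and an observation changes the conditional law of only one of them. Let $\mu_j$ be the conditional law of $U_j$. Let $\nu_j$ be Haar measure conditioned on the known restriction of $U_j$.

Call a team *regular* if, for each of its players and each $F\perp E_{j-1}$,
$$\mathrm{KL}(\mu_j^F\,\|\,\nu_j^F)\le\eta q\dim F,\tag{9}$$
where the superscript denotes the law of $U_j|_F$. After each turn, the observer probes violations of (9) until the team that wrote is regular. This takes at most $q$ probes. The choices can be made measurably: by lower semicontinuity of KL, the violating subspaces form an open set, so one may take the first in a countable dense family.

Consider the deficit $\sum_j\mathrm{KL}(\mu_j\|\nu_j)$, which is nonnegative and initially zero. A written bit raises it by at most $\log2$ in expectation. By the chain rule, revealing $U_j|_F$ lowers it in expectation by $\mathrm{KL}(\mu_j^F\|\nu_j^F)\ge0$, and the same holds for inverses. For a protocol with $b$ bits, therefore,
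$$\mathbb E[\text{total dimension of the violations probed}]\le b/(\eta q).\tag{10}$$

### 2. A regular team looks Haar

Choose known orthonormal bases of the spaces $E_j^\perp$. The unknown part of $U_j$ is then a unitary matrix $X_j$ of size $q'=q-\dim E_0$. The unknown part of the team's product is $X=X_\ell\cdots X_1$.

**Lemma 2.** *Suppose the team is regular and $q'\ge q/2$. Then every monomial of degree at most $2m$ in the entries of $X$ and $\bar X$ has conditional expectation within $2^{-\ell}$ of its Haar expectation.*

*Proof.* Let $\pi(U)=U^{\otimes d_1}\otimes\bar U^{\otimes d_2}$ with $1\le d=d_1+d_2\le2m$, and let $\Pi$ be its Haar average. Since $\Pi\pi(U)=\pi(U)\Pi=\Pi$, independence gives
$$\mathbb E\pi(X)-\Pi=(\mathbb E\pi(X_\ell)-\Pi)\cdots(\mathbb E\pi(X_1)-\Pi).$$
The monomials are the entries of $\pi$, so it suffices to bound each factor by $1/2$ in norm.

Fix unit tensors $\xi,\xi'$ and put $\phi(U)=\operatorname{Re}\langle\xi',\pi(U)\xi\rangle$. Apply a matrix $M$ to the $i$th factor of $\xi$, using $\bar M$ if that factor is conjugated. The result has norm $\|M\Sigma_i^{1/2}\|_F$ for some $\Sigma_i\succeq0$ of trace one. With $\Sigma=\sum_i\Sigma_i$, changing one factor at a time gives
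$$|\phi(U)-\phi(U')|\le\sqrt d\,\|(U-U')\Sigma^{1/2}\|_F .$$

Let $I_0=\lfloor\log_2q'\rfloor+1$ and $f_i=\lfloor q'2^{i-I_0}\rfloor$ for $0\le i\le I_0$. Let $F_i$ be spanned by the top $f_i$ eigenvectors of $\Sigma$. Let $\phi_i$ be the Haar conditional expectation of $\phi$ given $U|_{F_i}$. Then $\phi_0$ is the Haar mean and $\phi_{I_0}=\phi$.

Given $U|_{F_{i-1}}$, the rest of a Haar matrix is Haar of size at least $q/4$. As a function of that part, $\phi$ has Lipschitz constant at most $d/\sqrt{f_{i-1}+1}$, because $\operatorname{tr}\Sigma=d$. By (8) and Jensen's inequality,
$$\log\mathbb E_{\rm Haar}\,e^{t(\phi_i-\phi_{i-1})}\le\frac{Ct^2d^2}{q(f_{i-1}+1)} .$$
The increment $\phi_i-\phi_{i-1}$ depends only on $U|_{F_i}$. Apply the entropy inequality $t\,\mathbb E_\mu Z\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^{tZ}$ with (9), and optimize over real $t$. Since $f_i\le2(f_{i-1}+1)$, we obtain
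$$|\mathbb E(\phi_i-\phi_{i-1})(X_j)|\le Cd\sqrt\eta .$$
The sum over $i$ is at most $Cd\sqrt\eta\log q$, which is at most $1/2$ when $c_1$ is small. ∎

### 3. The effect of one team's matrix

Let $K$ be obtained from $A$ by composing each $W_i$ with the projection onto its known domain $E_0$. This is a partial isometry known to the observer. For any partial isometry $K$, put $R=(I-zK)^{-1}$. Then $\|R\|\le k$ and
$$\Gamma:=R+R^*-I=R^*(I-z^2K^*K)R=R(I-z^2KK^*)R^*\succeq0.\tag{11}$$
Define
$$\alpha(K)=\langle e,\Gamma e\rangle,\qquad\beta(K)=\frac{\operatorname{tr}\Gamma}{2q},\qquad\psi(K)=\|Re\|^2 .$$
All three are nonnegative and equal one at $K=0$. The quantity $\psi$ measures progress, while $\alpha$ and $\beta$ control its growth.

**Lemma 3.** *Suppose team $i$ is regular and $\operatorname{rank}K\le\delta q$. Let $\widehat K$ be $K$ with that team's block replaced by all of $W_i$. Then, conditionally on the observations,*
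$$|\mathbb E\alpha(\widehat K)-\alpha(K)|\le1/q,\qquad|\mathbb E\beta(\widehat K)-\beta(K)|\le1/q,$$
$$-1/q\le\mathbb E\psi(\widehat K)-\psi(K)\le C\alpha(K)\beta(K)+1/q .$$

*Proof.* Write $\widehat K=K+J_1XJ_0^*$, where $J_0,J_1:\mathbb C^{q'}\to\mathbb C^{2q}$ are isometries onto the unknown domain and range of $W_i$. Then $KJ_0=0$ and $K^*J_1=0$. Also $J_0^*J_1=0$, because the two ranges lie in different halves of $\mathbb C^{2q}$. The resolvent of $\widehat K$ is
$$\widehat R=R+zRJ_1YJ_0^*R,\qquad Y=X(I-SX)^{-1},\qquad S=zJ_0^*RJ_1.\tag{12}$$

Since $R=I+zRK$, we have $S=z^2J_0^*RKJ_1$, so $\operatorname{rank}S\le\delta q$. If $x=RJ_1y$, then $x=J_1y+zKx$ is an orthogonal sum, and so
$$\|J_0^*x\|^2\le\|x\|^2-\|Kx\|^2\le\|y\|^2 .$$
Hence $\|S\|\le z$ and $\|Y\|\le k$.

Let $P_r$ and $P_c$ project onto the ranges of $S^*$ and $S$, and put $\theta=\|P_rXP_c\|$. For $j\ge1$, both $(SX)^j$ and $(XS)^j$ have norm at most $\theta^{j-1}$.

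*The Haar case.* Suppose first that $X$ is exactly Haar. For unit vectors $u,v$ we have $\Pr(|\langle v,Xu\rangle|>1/8)=(63/64)^{q'-1}$. The unit spheres of the two ranges have $1/4$-nets of size at most $9^{2\delta q}$. A union bound gives $\Pr(\theta>1/4)\le e^{-c'q}$ for an absolute constant $c'>0$.

The law of $X$ is invariant under multiplication by a phase, so $\mathbb EY=0$. Thus $\alpha$ and $\beta$ are preserved in expectation. With $u=J_0^*Re$, we also get
$$\mathbb E\psi(\widehat K)-\psi(K)=z^2\,\mathbb E\|RJ_1Yu\|^2\ge0 .$$
The differential of $Y$ is $(I-XS)^{-1}\,dX\,(I-SX)^{-1}$. Each inverse has norm at most $3$ when $\theta\le1/2$, and at most $k$ always. Applying the variance bound in (8) to real and imaginary parts gives, for every $v$,
$$\mathbb E|\langle v,Yu\rangle|^2\le\frac Cq\big(81+k^4e^{-c'q}\big)\|u\|^2\|v\|^2\le\frac{C'}q\|u\|^2\|v\|^2 .$$
Summing over the rows of $RJ_1$ bounds the increment of $\psi$ by $C'\|u\|^2\|RJ_1\|_F^2/q$. Now $J_0J_0^*\preceq I-z^2K^*K$ and $J_1J_1^*\preceq I-z^2KK^*$. So (11) gives $\|u\|^2\le\alpha(K)$ and $\|RJ_1\|_F^2\le2q\beta(K)$. This proves the lemma for Haar $X$, without the terms $1/q$.

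*The actual law.* We have $\theta^{2m}\le\operatorname{tr}\big((P_rXP_cX^*)^m\big)\le q\theta^{2m}$. The trace is a polynomial of degree $2m$ whose coefficients have absolute sum $q^{O(m)}$. For large $C_1$, Lemma 2 and Markov's inequality give
$$\Pr(\theta>1/2)\le4^m\big(q16^{-m}+qe^{-c'q}+q^{O(m)}2^{-\ell}\big)\le3q^{-39}.$$

Let $Y_m=X\sum_{j<m}(SX)^j$. Always $\|Y_m\|\le k$, and $\|Y-Y_m\|\le4q^{-20}$ when $\theta\le1/2$. Through (12), each of $\alpha,\beta,\psi$ is a polynomial of degree at most two in $Y$ and $\bar Y$. On the set $\|Y\|\le q$, its size is $O(q^6)$ and its Lipschitz constant is $O(q^5)$. Replacing $Y$ by $Y_m$ therefore changes its expectation by $O(q^{-15})$, under either law.

After this replacement, each function is a polynomial of degree at most $2m$ in $X$ and $\bar X$, with absolute coefficient sum $q^{O(m)}$. By Lemma 2, its expectations under the two laws differ by at most $q^{O(m)}2^{-\ell}$. The total error is below $1/q$. ∎

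### 4. Proof of Proposition 2

Append two turns in which nothing is written. In the turn of team $i$, the observer probes its first player at the component of the $i$th half of $\hat x$ orthogonal to $E_0$, and then restores regularity. There are now $\tau\le3ck\le q$ turns. Let $\mathcal F_t$ and $K_t$ denote the observations and the known operator after turn $t$ and its probes. By construction, $K_\tau\hat x=A\hat x$.

By (10), $\mathbb E\operatorname{rank}K_\tau\le2+cq/c_1$. For small $c$, the rank therefore exceeds $\delta q$ with probability at most $1/10$.

For $\phi\in\{\alpha,\beta,\psi\}$, let $\phi_t=\phi(K_t)$ if $\operatorname{rank}K_t\le\delta q$, and let $\phi_t=0$ otherwise. Turn $t+1$ changes only one team's block. Completing that block thus gives the *same* matrix $\widehat K$ at times $t$ and $t+1$. Lemma 3 at time $t+1$, together with nonnegativity, gives
$$\phi_{t+1}\le\mathbb E[\phi(\widehat K)\mid\mathcal F_{t+1}]+1/q .$$
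Condition on $\mathcal F_t$ and apply Lemma 3 at time $t$. Since the rank never decreases, we obtain
$$\mathbb E[\alpha_{t+1}\mid\mathcal F_t]\le\alpha_t+\tfrac2q,\qquad\mathbb E[\beta_{t+1}\mid\mathcal F_t]\le\beta_t+\tfrac2q,$$
$$\mathbb E[\psi_{t+1}\mid\mathcal F_t]\le\psi_t+C\alpha_t\beta_t+\tfrac2q .$$

The process $\alpha_t+2(\tau-t)/q$ is a nonnegative supermartingale that starts at most at $3$. So $\max_t\alpha_t>30$ has probability at most $1/10$, and the same holds for $\beta$. Stop at the first time either exceeds $30$, or at time $\tau$. The stopped value of $\psi$ has expectation at most $C'\tau$. For small $c$, it exceeds $k/16$ with probability at most $1/10$. Altogether, $\psi(K_\tau)\le k/16$ with probability at least $6/10$.

Since $K_\tau\hat x=A\hat x$, we have $(I-zK_\tau)\hat x=e+(I-zA)(\hat x-x^\circ)$. Therefore
$$\|x^\circ\|\le\sqrt{\psi(K_\tau)}+3k\|\hat x-x^\circ\|.\tag{13}$$

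It remains to show that $x^\circ$ is long. The matrix $W=W_2W_1$ is Haar, and (11) gives
$$(1-z^2)\|x^\circ\|^2=\alpha(A)=1+2\operatorname{Re}\sum_{j\ge1}z^{2j}\langle e_1,W^je_1\rangle .$$
The terms of the sum are orthogonal by phase invariance. Conjugation invariance and the identity $\mathbb E|\operatorname{tr}W^j|^2=\min\{j,q\}$ of [24] give
$$\mathbb E|\langle e_1,W^je_1\rangle|^2=\frac{q+\min\{j,q\}}{q(q+1)}\le\frac2q .$$
Thus $\mathbb E|\alpha(A)-1|^2\le8k/q\le8c$. With probability at least $9/10$ we have $\alpha(A)\ge1/2$, and hence $\|x^\circ\|\ge\sqrt k/2$. Both events hold with probability at least $1/2$, and then (13) gives $\|\hat x-x^\circ\|\ge1/(12\sqrt k)$. ∎

## Appendix D. Proofs of the Lower Bounds

### Proof of Theorem 2

Take all $H_i=I$, with $b_i=\pm e_1$ at one end of a diameter and $b_i=0$ elsewhere. The two minimizers are $2/n>2\varepsilon$ apart, and the other end cannot distinguish the instances in fewer than $D$ rounds. Hence $T^*\ge D$.

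Put $q=\lfloor p/(4\ell)\rfloor$ and $k=\min\{cq,\sqrt{\kappa s/n}/(2\ell)\}$. If $k<4/c$, then $p$ or $\kappa s/n$ is $\tilde O(1)$, and the claim follows from $T^*\ge D\ge h\ge1$. So assume $k\ge4/c$.

*The instance.* Write the variable as $(x_0,\dots,x_{2\ell-1})\in\mathbb C^{2\ell q}\cong\mathbb R^{4\ell q}$, followed by any spare coordinates, and set $x_{2\ell}=x_0$. Let $\zeta=z^{1/\ell}$ and $\omega=n/(s(1-\zeta)^2)$. Since $1-\zeta\ge1/(k\ell)$, we have $\omega\le\kappa/4$.

Every node receives the cost $\frac12\|x\|^2$. In addition, $s$ nodes of $\mathcal S_j$ each receive
$$\tfrac12\omega\zeta\,\|x_j-U_jx_{j-1}\|^2 .$$
The $s$ chosen nodes of $\mathcal S_{2\ell}$ also receive $-(\omega/\kappa)\operatorname{Re}\langle e_1,x_0-\zeta U_{2\ell}x_{2\ell-1}\rangle$. Assumption 1 holds.

Because the $U_j$ are unitary, the total cost, apart from a constant and the spare coordinates, equals
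$$\frac n{2(1-\zeta)^2}\sum_{j=1}^{2\ell}\big\|x_j-\zeta U_jx_{j-1}-\mathbf 1_{\{j=2\ell\}}e_1/\kappa\big\|^2 .$$
Its minimizer has $(x_0,x_\ell)=x^\circ/\kappa$. An $\varepsilon$-accurate solution therefore gives $x^\circ$ to within $\kappa\varepsilon\le1/\kappa<1/(12\sqrt k)$, where we used $\kappa\ge k^2$.

*The simulation.* Take a successful algorithm with $T$ rounds. Fix its random bits so that it succeeds with probability at least $2/3$ over the Haar matrices. Player $j$ simulates the nodes of $\mathcal S_j$ and writes every message that leaves this set. This uses $TBpw$ bits. All other nodes have public costs, so anyone can simulate them from the board. One of them supplies the output.

Divide time into windows of $h$ rounds. A message sent by one team during a window cannot affect what the other team sends during that window. So team 1 can write all its messages for the window, in chronological order, and then team 2 can do the same. This uses $2\lceil T/h\rceil$ turns.

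By Proposition 2, either $2\lceil T/h\rceil>ck$, which gives $T\ge chk/4$, or $TBpw>cq^2/\log^4q$. Hence $T=\tilde\Omega(\min\{h\sqrt{\kappa s/n},\,hp,\,p/B\})$. Since $hp\ge p/B$, the theorem follows. ∎

### Proof of Theorem 3

For $s\le n/(80\ell)$, Theorem 2 and Lemma 1(c) give
$$T^*=\tilde\Omega(\min\{\Phi_1(s),\Phi_2(s)\}).\tag{14}$$
For larger $s\le n$, use $\lfloor n/(80\ell)\rfloor\ge1$ in place of $s$. By Lemma 1(a), this loses only a polylogarithmic factor. So (14) holds for all $s\le n$. There are three cases.

- If $\Phi_1(1)\ge\Phi_2(1)=p$, then $T^*=\tilde\Omega(p)$.
- If $\Phi_1(n)\le\Phi_2(n)$, then $T^*=\tilde\Omega(D\sqrt\kappa)$.
- Otherwise some $s$ has $\Phi_1(s)<\Phi_2(s)$ and $\Phi_1(s+1)\ge\Phi_2(s+1)$. Then $\Phi_1(s)\ge\Phi(s+1)/3$, so $T^*=\tilde\Omega(\Phi(s+1))$.

Together with $T^*\ge D$, this proves $T^*=\tilde\Omega(\mathcal T)$.

Now suppose $n\kappa\ge p^2$, and let $s_0=\lfloor n^{2/3}\rfloor$. Then
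$$\Phi_1(s_0)\ge Dp\sqrt{s_0}/n=\Omega(Dp/s_0)=\Omega(\Phi_2(s_0)).$$
Since $\Phi_1$ is increasing, $\Phi(s_0)=O(\Phi(s))$ for all $s\ge s_0$. Restricting the minimum to $s\le s_0$ thus costs only a constant factor. Theorem 1 and (2) give $T^*=\tilde O(\mathcal T)$. ∎

## References

[1] A. Mokhtari, W. Shi, Q. Ling, A. Ribeiro, "Decentralized quadratically approximated alternating direction method of multipliers," arXiv:1510.07356, 2015.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

[3] Q. Ling, W. Shi, G. Wu, A. Ribeiro, "DLM: Decentralized linearized alternating direction method of multipliers," *IEEE Trans. Signal Process.*, 2015.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

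[5] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[6] O. Shamir, N. Srebro, T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[7] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," *ICML*, 2020.

[8] H. Liu, J. Zhang, A. M.-C. So, Q. Ling, "A communication-efficient decentralized Newton's method with provably faster convergence," arXiv:2210.00184, 2022.

[9] S. Vempala, R. Wang, D. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[11] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

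[12] M. Pilanci, M. Wainwright, "Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence," *SIAM J. Optim.*, 2017.

[13] E. Dekel, D. Nassimi, S. Sahni, "Parallel matrix and graph algorithms," *SIAM J. Comput.*, 1981.

[14] F. T. Leighton, B. Maggs, S. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[15] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[16] M. Göös, T. Pitassi, T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[17] X. Mao, G. Yang, J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," arXiv:2411.10996, 2024.

[18] W. T. Gowers, E. Viola, "Interleaved group products," *SIAM J. Comput.*, 2019.

[19] M. Dereziński, E. N. Epperly, R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

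[20] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[21] F. T. Leighton, S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] E. Meckes, M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, 2013.

[24] P. Diaconis, S. N. Evans, "Linear functionals of eigenvalues of random matrices," *Trans. Amer. Math. Soc.*, 2001.
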